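# Random Subspace with Trees Finds a Markov Blanket: A Short Proof of Soundness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sutera, Châtel, Louppe, Wehenkel and Geurts showed that, with infinitely many samples and trees, their sequential random subspace algorithm selects every strongly relevant feature whenever the relevant features fit in memory. We give a short proof of this theorem for all parameter values. The proof never follows an individual feature. It shows that a tree can begin by testing all the features that it has any chance of selecting, after which no information about the output is left. This yields a stronger conclusion: the selected features form a Markov blanket. We also give a short proof of the same authors' chaining theorem.

## 1 Motivation

When a tree chooses each split among $K>1$ candidate variables, as in random forests [1], an informative variable can be masked by its competitors and receive zero importance [4]. Sutera et al. [9] studied this effect for the sequential random subspace (SRS) algorithm, an extension of the random subspace method [2] that holds only $q$ features in memory at a time. Their main guarantee [9, Theorem 2] is that no strongly relevant variable is masked if at most $q$ variables are relevant. It reappears as Theorem 7.2 of [8] and is quoted in [10]. Our numbering and comparisons refer to the arXiv version of [9].

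The proof in [9] follows one strongly relevant variable through a sequence of trees, moving it down a level at a time. In this note, we replace that argument by one observation about the whole set of selectable variables. After fixing the setting in Sections 2 and 3, we show in Section 4 that (1) SRS returns a Markov blanket, which implies the theorem, (2) the same observation gives a guarantee when the relevant variables exceed the memory, and (3) the chaining theorem [9, Theorem 3] follows from forward selection. The proofs are in the appendices and use no result of [4] or [9].

## 2 Feature selection and randomized trees

We collect here the definitions and the elementary facts used later.

### 2.1 Relevance and Markov blankets

Let $V$ be a set of $p$ inputs and $Y$ the output, all discrete. The letter $v$ always denotes a value of $V$ of positive probability. For $B\subseteq V$, we write $v_B$ for its restriction to $B$, and $P(Y\mid v_B)$ for the law of $Y$ given $B=v_B$.

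**Definition 1** ([3]). A variable $X\in V$ is **irrelevant** if $Y\perp X\mid B$ for every $B\subseteq V\setminus\{X\}$, and **relevant** otherwise. It is **strongly relevant** if $Y\not\perp X\mid V\setminus\{X\}$.

The number of relevant variables is denoted by $r$.

**Definition 2** ([6]). A set $M\subseteq V$ is a **Markov blanket** if $Y\perp V\setminus M\mid M$, that is, if $P(Y\mid v)$ depends on $v$ only through $v_M$.

By the second formulation, a superset of a blanket is a blanket. Moreover, $X$ is strongly relevant exactly when $V\setminus\{X\}$ is not a blanket. Hence *every Markov blanket contains every strongly relevant variable*.

### 2.2 Trees and importances

We use the infinite sample model of [4, 9], with fully developed trees, multiway splits and Shannon entropy. Consider a tree grown on $Q\subseteq V$. The path to a node $t$ fixes the values of the variables tested so far, and this event has probability $p(t)>0$. The **score** of an untested variable $Z$ at $t$ is the mutual information $I(Y;Z\mid t)$. We need only one fact about it.

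**Property 1.** A score is non-negative. It is zero if and only if $Y$ has the same law in every child of the split as in the parent.

At a node with $m\geq 1$ untested variables, $\min(K,m)$ of them are drawn uniformly as candidates. A candidate of highest score is used to split, with ties broken at random as in [9, Appendix C]. The **importance** of $Z$ in the tree is the sum of $p(t)\,I(Y;Z\mid t)$ over the nodes $t$ split on $Z$. It is positive exactly when one of these splits has positive score. Stopping at nodes where $Y$ or all the inputs are constant removes only splits of score zero, and so changes no importance.

## 3 Sequential random subspace

The algorithm of [9] has a memory size $q\le p$, a number of candidates $K\in\{1,\dots,q\}$ and an accumulation parameter $\alpha\in[0,1]$.

> **Algorithm 1 (SRS).** Start from $F=\emptyset$ and perform $T$ iterations of these steps.
>
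> 1. Draw uniformly a set $R\subseteq F$ of size $\min(\lfloor\alpha q\rfloor,|F|)$, then a set $C\subseteq V\setminus R$ of size $q-|R|$.
> 2. Grow a tree on the subspace $R\cup C$, with parameter $K$.
> 3. Insert in $F$ the variables of positive importance in this tree.

We write $F^{K,\alpha}_{q,\infty}$ for the set of variables that eventually enter $F$ when $T=\infty$. The case $\alpha=0$ is the random subspace method, and the case $q=p$ is a random forest without memory constraint.

## 4 Theoretical analysis

We first treat soundness, which is our main subject, and then the chaining theorem.

### 4.1 Soundness

Fix a subspace $Q$ and a value of $K$. Call a path, node or split **possible** if a tree grown on $Q$ contains it with positive probability. Let

$$D(Q)=\{Z\in Q:\ \text{some possible split on } Z \text{ has positive score}\}.$$

This deterministic set consists of the variables that a tree on $Q$ has a chance of selecting. It carries all the information that $Q$ has about the output.

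**Proposition 1.** *For all $Q$, $K$ and $v$: $\;P(Y\mid v_{D(Q)})=P(Y\mid v_Q)$.* (Proof in Appendix A)

The reason is that a variable outside $D(Q)$ can win a node only with score zero, and then every candidate ties with it. So a tree can always test $D(Q)$ first.

**Enough memory for the relevant variables ($r\le q$).** Applying Proposition 1 to a subspace that contains the relevant variables gives the main result.

**Theorem 1.** *For all $\alpha$ and $K$, if $r\le q$, then almost surely $F^{K,\alpha}_{q,\infty}$ is a Markov blanket. In particular, almost surely,*

$$X \text{ strongly relevant}\ \Rightarrow\ X\in F^{K,\alpha}_{q,\infty}.$$

(Proof in Appendix B)

The displayed implication is Theorem 2 of [9]. For strictly positive distributions, the strongly relevant variables form a blanket [5], so the two conclusions are equivalent. In general the first is stronger. If every input has a duplicate, no variable is strongly relevant, yet Theorem 1 still says that the selection loses no information about $Y$.

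**Not enough memory for the relevant variables ($r>q$).** Proposition 1 assumes nothing about $Q$, so it also applies here.

**Proposition 2.** *For all $\alpha$, $K$ and $r$, the conclusions of Theorem 1 hold if some Markov blanket has at most $q-\lfloor\alpha q\rfloor$ elements.* (Proof in Appendix C)

For this regime, [9] proposes a condition on the **degree** $\deg(X)$, the least size of a set $B$ with $Y\not\perp X\mid B$. Its Proposition 5, stated without proof, asserts that a strongly relevant $X$ is found for every $K$ if $\deg(X)<(1-\alpha)q$. That condition is not sufficient.

**Example 1.** Let $U,W,A_1,A_2,A_3$ be independent fair bits, and set

$$X_1=(U,A_1),\quad X_2=(U,W,A_2),\quad X_3=(U,W,A_3),\quad Y=(U,W,A_1\oplus A_2\oplus A_3).$$

Then $X_1$ is strongly relevant and has degree $0$. Take $\alpha=0$ and $q=K=2$. On a subspace $\{X_1,X_j\}$, the root is split on $X_j$, which scores two bits against one. The parity is independent of $(X_1,X_j)$, so $X_1$ scores zero in every child and is never selected. Since $r=3$, the hypothesis of Theorem 1 cannot be relaxed to $r\le q+1$ either.

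**Discussion.** The proof in [9, Appendix C] fixes a strongly relevant $X$ and an assignment that witnesses its relevance. It clears the irrelevant variables from the compatible branches and separates the cases $K<q$ and $K=q$. It then argues by contradiction, recursively passing to trees in which $X$ is tested lower.

The idea that a split of score zero can be exchanged for another is due to that proof, which uses it first on the irrelevant variables and then on $X$. What is new here is to apply it once, to the set $D(Q)$. The witness, the clearing of branches, the cases on $K$ and the recursion over trees then all disappear.

Some use of ties is unavoidable in any proof. Let $Y=X_1\oplus X_2$ for independent fair bits, with $p=q=K=2$. A rule that always resolved the tie at the root in favour of $X_1$ would give that strongly relevant variable zero importance.

Finally, since only Property 1 is used, our proof also covers the Gini index and any other strictly concave impurity.

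### 4.2 Composition and chaining

The convergence analysis of [9] is supported by a theorem on distributions that are strictly positive and have the following property [5].

**Property 2 (composition).** For disjoint sets of variables, $A\perp A'\mid S$ and $A\perp A''\mid S$ together imply $A\perp A'\cup A''\mid S$.

**Theorem 2.** *Assume composition. Let $B\subseteq V\setminus\{X\}$ be minimal under inclusion such that $Y\not\perp X\mid B$. Then $B$ has an ordering $X_1,\dots,X_k$ with*

$$Y\not\perp X_i\mid \{X_1,\dots,X_{i-1}\}\qquad (i=1,\dots,k).$$

*In particular, $\deg(X_i)<i$ for all $i$.* (Proof in Appendix D)

The last assertion is Theorem 3 of [9], here without the positivity assumption. The original proof sorts $B$ by degree and relies on intermediate propositions about degrees. Ours builds the ordering directly by forward selection. That mechanism is classical in Markov boundary learning under composition [7], and the pairing of composition with weak union also appears in [9, Appendix E].

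## 5 Conclusions and future work

The soundness of SRS comes down to one fact: a tree can test all the selectable variables before the others. This proves the theorem of [9] for all parameters at once, and shows that the selected set is a Markov blanket. Like the original theorem, the argument concerns exact scores. A finite sample version would have to deal with estimated scores, for which the ties at zero are only approximate.

## Supplementary material

### A Proof of Proposition 1

*Proof.* Write $D=D(Q)$. At a possible node where some $Z\in D$ is untested, a split on a variable of $D$ is possible. Indeed, $Z$ may be drawn among the candidates. If the winner is then outside $D$, its score is zero by the definition of $D$. All the candidates therefore tie at zero, and $Z$ could have won instead.

Making such splits from the root and following the values of $v$, we obtain a possible path that tests all of $D$ first. Continue it along $v$ to a leaf. The remaining splits are on $Q\setminus D$, so they have score zero and leave the law of $Y$ unchanged by Property 1. Hence $P(Y\mid v_D)=P(Y\mid v_Q)$. ∎

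### B Proof of Theorem 1

*Proof.* Fix a set $Q$ of $q$ variables that contains all the relevant ones. Conditioning on one more irrelevant variable never changes the law of $Y$, so adding those of $V\setminus Q$ one by one gives $P(Y\mid v_Q)=P(Y\mid v)$. By Proposition 1, $D(Q)$ is a Markov blanket.

Irrelevant variables always score zero, so $R\subseteq F\subseteq Q$ at every iteration. Whatever the past, the subspace drawn is therefore $Q$ with probability $1/\binom{p-|R|}{q-|R|}\ge 1/\binom pq$. A tree on $Q$ selects a given $Z\in D(Q)$ with a fixed probability $\delta_Z>0$. So $Z$ is still missing after $T$ iterations with probability at most $\big(1-\delta_Z/\binom pq\big)^T$, which tends to $0$.

Almost surely, then, $F^{K,\alpha}_{q,\infty}\supseteq D(Q)$. It is thus a Markov blanket, and contains every strongly relevant variable. ∎

### C Proof of Proposition 2

*Proof.* For each of the finitely many subspaces $Q$, sample in advance an infinite sequence of independent trees on $Q$, and let SRS use the next one whenever it draws $Q$. This does not change the law of the algorithm. Almost surely, for every $Q$, each variable of $D(Q)$ is selected by some tree of the corresponding sequence.

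Let $M$ be a blanket with $|M|\le q-\lfloor\alpha q\rfloor$. Then $|C|\ge|M|$ at each iteration, so the subspace contains $M$ with probability at least $1/\binom pq$, whatever the past. Almost surely, some $Q\supseteq M$ is therefore drawn infinitely often, and $F^{K,\alpha}_{q,\infty}\supseteq D(Q)$. This $Q$ is a blanket, hence so is $D(Q)$ by Proposition 1, and so is $F^{K,\alpha}_{q,\infty}$. ∎

### D Proof of Theorem 2

*Proof.* We use weak union, which holds for every distribution [6]: $Y\perp A\cup A'\mid S$ implies $Y\perp A\mid S\cup A'$.

Let $S\subsetneq B$. By minimality, $Y\perp X\mid S$. If also $Y\perp Z\mid S$ for every $Z\in B\setminus S$, composition would give $Y\perp \{X\}\cup(B\setminus S)\mid S$. Weak union would then give $Y\perp X\mid B$, which is false. So some $Z\in B\setminus S$ satisfies $Y\not\perp Z\mid S$. Starting from $S=\emptyset$ and adding such a variable until $S=B$ produces the ordering. ∎
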